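# The Precision Threshold for Weight Averaging under Deterministic GPTQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the last checkpoints of a language model can improve post-training quantization (PTQ), and the best averaging kernel depends on the bit width. Wang et al. (2026) explain this dependence through a tolerance theorem and a precision threshold. They assume a two-stage dithered quantizer with one global scale and no clipping, white isotropic noise, and an averaging window of vanishing length. We prove that the threshold exists for every finite window and all nondegenerate stationary noise, and we extend it to fully sequential GPTQ with deterministic rounding, data-dependent group scales and clipping. The extension assumes a random rotation of the layer, a grid with unit gain, and a calibration matrix with bounded condition number. It rests on an explicit formula for the reconstruction error, valid for arbitrary weights at any fixed bit width, with relative error $n^{-1/2+o(1)}$ at layer width $n$. The two earlier theorems are special cases of ours. We also optimize over all kernels under uniform drift. With white noise, the best kernel below the critical precision has both more lag and more noise than uniform averaging.

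## 1 Introduction

Large language models are often served with a few bits per weight, so the end of pretraining must produce a model that survives quantization. One inexpensive approach replaces the final checkpoint by an average of the last $M\ge2$ checkpoints,

$$
\theta^w=\sum_{d=0}^{M-1}w_d\,\theta_{T-d},\qquad w\in\mathcal W_M:=\Big\{w\ge0:\ \sum_d w_d=1\Big\}. \tag{1}
$$

Wang et al. (2026) observed that linear weighting (WMA) beats uniform weighting (LAWA) at 4 bits and loses to it at 2 bits. They introduced a family of kernels, LNWA, that runs from LAWA at $x=0$ through WMA at $x=1/3$ to the last checkpoint at $x=1$. Their two main theorems concern this family. The kernels that beat LAWA at $b$ bits form an interval $(0,\tau_b)$, and this interval is empty exactly when $b$ is at most a critical precision.

Two restrictions separate these theorems from the observation. The first is the quantizer. It has two stages and one scale, never clips, and adds fresh dither before each rounding, which makes the rounding errors centered and uncorrelated by construction. The authors leave more practical quantizers to future work. The second is the limit $T\to\infty$, in which the drift across the window vanishes while the noise stays fixed. This forces $\tau_b=O(1/T)$, so WMA eventually loses to LAWA at every precision.

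We address both restrictions. The main difficulty is that deterministic GPTQ feeds each rounding error into all later decisions through a discontinuous map. We handle this by revealing a random rotation one group of columns at a time. GPTQ is adapted to the resulting filtration, and a product of two of its state variables is nearly a martingale.

Our contributions are as follows.

1. We determine the reconstruction error of rotated deterministic GPTQ at a fixed bit width (Theorem 4.1). The weights are arbitrary, and the formula depends on the calibration matrix through its spectrum.
2. We prove finite-window tolerance and threshold theorems for correlated, anisotropic noise (Theorems 4.2 and 4.3). They are exact for the dithered model, and they hold for rotated GPTQ up to an error that vanishes with the width. The existence of the threshold needs no smoothness of the trajectory.
3. Under uniform drift, we show that the same threshold governs the optimum over all of $\mathcal W_M$ (Theorem 4.4). We also show that the unit-gain condition cannot be dropped (Proposition 4.1).

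## 2 Related Work

**Weight averaging.** Iterate averaging is a classical way to reduce variance (Polyak and Juditsky, 1992). Sanyal et al. (2023) study it in language-model pretraining, and Catalan-Tatjer et al. (2026) measure its effect on PTQ. Block and Zhang (2025) analyze lag under Ornstein–Uhlenbeck noise, without quantization. The closest work is Wang et al. (2026). We use their error criterion, their kernel family, and their method of bounding chord slopes across changes of support.

**Theory of GPTQ.** GPTQ is due to Frantar et al. (2022). Chee et al. (2023) express its error through Cholesky pivots and combine it with random rotations. Chen et al. (2025) give a worst-case bound without clipping, and Zhang et al. (2025) bound the errors of deterministic and stochastic variants. For rotated GPTQ, Ordentlich and Polyanskiy (2026) derive a high-rate distortion formula and approximate the pivots from the spectrum. Our Lemma A.3 is a quantitative form of that approximation. Li (2026) determines sharp worst-case rate gaps in the high-rate, entropy-coded regime. To compare kernels we need a two-sided formula at a fixed rate, including the cross term between quantization error and lag.

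**Unbiased rotated quantizers.** DRIVE and EDEN (Vargaftik et al., 2021, 2022) obtain unbiased estimates from a random rotation, deterministic rounding and a corrected scale, without error feedback. We apply their symmetry argument inside each step of GPTQ. Erez (2026) discusses the distinction between unbiased and least-squares scales, which underlies Proposition 4.1.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|z\|_G^2=z^\top Gz$. We consider a linear layer with $n$ inputs and calibration matrix $G\succ0$. On a vector that stacks several output channels, $G$ acts channel by channel. The mean age of a kernel is $m(w)=\sum_d d\,w_d$, and its noise factor is $R(w)=\sum_d w_d^2$. Put $m_0=(M-1)/2$ and $D_q=q(q^2-1)/12$.

**Definition 3.1 (Latent Mean and Noise).** The checkpoints have finite second moments. Set $\mu_{T-d}=\mathbb E\theta_{T-d}$ and $\epsilon_{T-d}=\theta_{T-d}-\mu_{T-d}$. For $1\le j<M$, set $v_j=\mu_{T-j+1}-\mu_{T-j}$. Define two $M\times M$ matrices by

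$$
\Gamma^G_{de}=\mathbb E\,\epsilon_{T-d}^\top G\epsilon_{T-e},\qquad \Gamma^I_{de}=\mathbb E\,\epsilon_{T-d}^\top\epsilon_{T-e}.
$$

**Assumption 3.1 (Stationary Noise).** Both $\Gamma^G$ and $\Gamma^I$ are positive definite, and their entries depend only on $|d-e|$.

We call the noise *white* if both matrices are multiples of the identity.

**Assumption 3.2 (Alignment).** $\mu_{T-d}^\top v_j\ge0$ for all $d$ and $j$.

This is implied by the two alignment assumptions of Wang et al., $v_i^\top v_j\ge0$ and $\mu_{T-M+1}^\top v_j\ge0$.

**Definition 3.2 (LNWA).** For $x\in[0,1]$, the kernel $w(x)$ minimizes $R$ among the kernels with mean age $m_0(1-x)$.

Wang et al. (2026, Theorem 4.1 and Appendix A) compute this kernel. Define the *knots* $\hat x_0=0$ and $\hat x_j=(M+2j-1)/(6m_0)$ for $1\le j<M$. For $2\le q\le M$ and $x\in[\hat x_{M-q},\hat x_{M-q+1}]$,

$$
w(x)=\frac{\mathbf 1_q}{q}+\frac{m_0x-(M-q)/2}{D_q}\,c_q,\qquad (c_q)_d=\frac{q-1}{2}-d\quad(d<q), \tag{2}
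$$

where $\mathbf 1_q$ and $c_q$ are padded with zeros for $d\ge q$. We write $\mu(x)=\sum_dw_d(x)\mu_{T-d}$, $\bar\mu=\mu(0)$ and $u=\mu'(0^+)$. A function of $w$ evaluated at $x$ means its value at $w(x)$.

**Definition 3.3 (Group Quantizer).** Fix a group size $g\ge3$. A $b$-bit group quantizer measurably assigns to each $t\in\mathbb R^g$ a rounding map $\varphi_t:\mathbb R\to\mathbb R$ with at most $2^b$ values, such that $\varphi_{ct}(cz)=c\varphi_t(z)$ for $c>0$. Write $\varphi(t)=(\varphi_t(t_i))_{i\le g}$ and let $\xi\sim N(0,I_g)$. The *distortion* is

$$
\delta_b=\mathbb E\|\varphi(\xi)-\xi\|^2/g .
$$

The quantizer is *admissible* if $\delta_b>0$ and the following hold for some $L$.

- **(Q1) Bounded levels:** $|\varphi_t(z)|\le L\|t\|$.
- **(Q2) Few near-ties:** for each $a>0$, with probability at least $1-La$, the map $\varphi_\xi$ is constant on each interval $[\xi_i-a\|\xi\|,\ \xi_i+a\|\xi\|]$.
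- **(Q3) Unit gain:** $\mathbb E\,\xi^\top\varphi(\xi)=g$.

Condition (Q3) is a single scalar normalization. Nearest rounding to a clipped uniform grid scaled by the group's root mean square (RMS) is admissible for a suitable range multiplier. The absmax and min–max quantizers are admissible once their stored levels are multiplied by a fixed constant (Lemma A.1).

**Definition 3.4 (Rotated GPTQ).** Let $g$ divide $n$. Draw one Haar matrix $V\in O(n)$, independently of training. For each channel $\theta\in\mathbb R^n$, start from $\tilde\theta=V^\top\theta$ and $H=(V^\top GV)^{-1}$. For $i=1,\dots,n$:

1. If $g$ divides $i-1$, set $t=(\tilde\theta_i,\dots,\tilde\theta_{i+g-1})$.
2. Update $\tilde\theta\leftarrow\tilde\theta+(\varphi_t(\tilde\theta_i)-\tilde\theta_i)H_{\cdot i}/H_{ii}$, and then $H\leftarrow H-H_{\cdot i}H_{i\cdot}/H_{ii}$.

The output is $Q_b(\theta)=V\tilde\theta$.

This is GPTQ in a fixed coordinate order, with each grid fitted to the current compensated weights. Given $V$, it is deterministic.

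## 4 Lag–Noise Trade-off under Deterministic Rounding

We first compute the error of rotated GPTQ (Section 4.1). We then study tolerance at one precision (Section 4.2), the dependence on precision (Section 4.3), and kernels outside LNWA (Section 4.4). All proofs are in Appendix A.

### 4.1 Reconstruction error at a fixed bit width

Define

$$
\mathcal E_b(w)=\tfrac12\mathbb E\|Q_b(\theta^w)-\mu_T\|_G^2,\qquad
\mathcal P_0(w)=\tfrac12\mathbb E\|\theta^w-\mu_T\|_G^2,\qquad
\mathcal Q(w)=\mathbb E\|\theta^w\|^2,
$$

and put $J_\gamma=\mathcal P_0+\gamma\mathcal Q$.

For their dithered model, Wang et al. (2026, Appendix A.5) prove the following under their no-clipping assumption. Given $\theta^w$, the quantization error has mean zero and expected squared $G$-norm $2\gamma_b\mathcal Q(w)$. Here $\gamma_b=c_G/(2^b-1)^2$ for a constant $c_G>0$. Hence $\mathcal E_b=J_{\gamma_b}$ in that model, whatever the noise covariance.

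Rotated GPTQ obeys a law of the same form with a different coefficient. Let $\bar e_r$ be the $r$th elementary symmetric polynomial of the eigenvalues of $G$, divided by $\binom nr$. Put $\pi_r=\bar e_r/\bar e_{r-1}$. Newton's inequalities give

$$
\operatorname{Tr}(G)/n=\pi_1\ge\dots\ge\pi_n=n/\operatorname{Tr}(G^{-1}).
$$

**Theorem 4.1 (Error of Deterministic GPTQ).** *Let $Q_b$ be rotated GPTQ with an admissible group quantizer. Let $G$ have condition number at most $\kappa$, and fix $0<\alpha<1/2$. Set $\gamma_b=\gamma(\delta_b)$, where*

$$
\gamma(\delta)=\frac{\delta}{2n}\sum_{r=1}^n\pi_r\Big(\frac{\pi_r}{\pi_n}\Big)^{\delta}. \tag{3}
$$

*There is a constant $C$, depending only on $\kappa$, $\alpha$ and the group quantizer, such that for all $\theta,\mu\in\mathbb R^n$,*

$$
\Big\|\tfrac12\|Q_b(\theta)-\mu\|_G^2-\tfrac12\|\theta-\mu\|_G^2-\gamma_b\|\theta\|^2\Big\|_{L^2(V)}
\le \frac{C}{n^{\alpha}}\Big(\tfrac12\|\theta-\mu\|_G^2+\gamma_b\|\theta\|^2\Big). \tag{4}
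$$

*Consequently, $|\mathcal E_b(w)-J_{\gamma_b}(w)|\le Cn^{-\alpha}J_{\gamma_b}(w)$ for every kernel and every checkpoint distribution with finite second moments.*

The factor $(\pi_r/\pi_n)^\delta$ measures how compensation inflates the weights that remain to be rounded. It tends to one at high rate, where (3) reduces to the familiar average of pivots. Since (4) is an $L^2$ bound, a single draw of $V$ works with high probability for any fixed finite list of kernels.

From now on, $Q_b$ is either the dithered model or rotated GPTQ with an admissible group quantizer. We let $\eta$ bound $\sup_w|\mathcal E_b(w)-J_{\gamma_b}(w)|$ at the precisions being compared. We may take

$$
\eta=0\ \ \text{(dithered model)},\qquad \eta=Cn^{-\alpha}\max_{b,w}J_{\gamma_b}(w)\ \ \text{(rotated GPTQ)}. \tag{5}
$$

For the dithered model, $G$ may also be the block-diagonal calibration matrix of a whole network.

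### 4.2 Noise tolerance on a finite window

The slope of $\mu(x)$ on the segment with $q$ active checkpoints is $m_0a_q$, where

$$
a_q=\sum_{j=1}^{q-1}\frac{j(q-j)}{2D_q}\,v_j .
$$

We measure the curvature supplied by the drift, and the adverse effect of bending, by

$$
\Lambda_\gamma=\min_{2\le q\le M} a_q^\top(G+2\gamma I)a_q,\qquad
\beta_\gamma=\max_{d,j}\Big[\big(G(\mu_{T-d}-\mu_T)+2\gamma\mu_{T-d}\big)^\top(v_{j+1}-v_j)\Big]_+ ,
$$

with $\beta_\gamma=0$ if $M=2$. Put $\Gamma_\gamma=\frac12\Gamma^G+\gamma\Gamma^I$. Let $\nu_\gamma^-$ and $\nu_\gamma^+$ be the least and greatest of the Rayleigh quotients $c_q^\top\Gamma_\gamma c_q/D_q$ for $2\le q\le M$.

**Theorem 4.2 (Finite-Window Tolerance and Degradation).** *Under Assumption 3.1, suppose that at $\gamma=\gamma_b$ we have $\nu_\gamma^+\le2\nu_\gamma^-$ and*

$$
k_b:=m_0^2\Big[\Lambda_\gamma-\tfrac32\beta_\gamma+\frac{2(2\nu_\gamma^--\nu_\gamma^+)}{D_M}\Big]>0 .
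$$

*Then there are $\tau_b\in[0,1]$ and $K_b\ge k_b$, determined by $J_{\gamma_b}$, with the following properties.*

**(i) Tolerance:** *for $0<x\le\tau_b$,*

$$
\mathcal E_b(x)-\mathcal E_b(0)\le-\tfrac{k_b}{2}x(\tau_b-x)+2\eta .
$$

*If $\tau_b<1$, this difference is also at least $-\frac{K_b}{2}x(\tau_b-x)-2\eta$.*

**(ii) Degradation:** *for $\tau_b<x\le1$,*

$$
\mathcal E_b(x)-\mathcal E_b(0)\ge\tfrac{k_b}{2}x(x-\tau_b)-2\eta .
$$

*Moreover, $\tau_b=2[-J_{\gamma_b}'(0^+)]_+/J_{\gamma_b}''(0^+)$ whenever this quotient is at most $\hat x_1$.*

The hypotheses do not require the drift to be small relative to the noise. For white noise and uniform drift, they hold for every $M$, $b$ and noise level. By Gershgorin's theorem, $\nu_\gamma^+\le2\nu_\gamma^-$ also holds when the absolute autocorrelations of $\Gamma_\gamma$ at positive lags sum to at most $1/6$.

### 4.3 The precision threshold

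The existence of a threshold needs neither of the two extra conditions in Theorem 4.2. Put $c_{\mathcal Q}=m_0^2\lambda_{\min}(\Gamma^I)/D_M$. Under Assumptions 3.1 and 3.2, Lemma A.5 gives $\mathcal Q(x)-\mathcal Q(0)\ge c_{\mathcal Q}x^2$. We may therefore define

$$
\gamma_*=\sup_{0<x\le1}\frac{\mathcal P_0(0)-\mathcal P_0(x)}{\mathcal Q(x)-\mathcal Q(0)}\in(-\infty,\infty].
$$

**Theorem 4.3 (Precision Threshold for Every Window).** *Under Assumptions 3.1 and 3.2, let $x_b$ be any minimizer of $\mathcal E_b$ on $[0,1]$.*

**(i) Low precision:** *if $\gamma_b>\gamma_*$, then for all $x$,*

$$
\mathcal E_b(x)-\mathcal E_b(0)\ge c_{\mathcal Q}(\gamma_b-\gamma_*)x^2-2\eta,
\qquad\text{and hence}\qquad x_b^2\le\frac{2\eta}{c_{\mathcal Q}(\gamma_b-\gamma_*)} .
$$

**(ii) High precision:** *if $\gamma_b<\gamma_*$, then $\Omega_b:=J_{\gamma_b}(0)-\min_xJ_{\gamma_b}(x)$ is positive, and*

$$
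\mathcal E_b(0)-\mathcal E_b(x_b)\ge\Omega_b-2\eta,\qquad x_b\ge\frac{\Omega_b-2\eta}{\sup_x|J_{\gamma_b}'(x)|}.
$$

**(iii) Ordering:** *if $\gamma_b>\gamma_{b'}$, then*

$$
x_b^2\le x_{b'}^2+\frac{4\eta}{c_{\mathcal Q}(\gamma_b-\gamma_{b'})}.
$$

*If in addition $\eta=0$ and $x_{b'}$ is not a knot, then $x_b<x_{b'}$.*

**(iv) Closed form:** *if $u^\top G(\mu_T-\bar\mu)>0$, then*

$$
\gamma_*\ge\gamma_{\rm crit}:=\frac{u^\top G(\mu_T-\bar\mu)}{2\bar\mu^\top u}\in(0,\infty].
$$

*Suppose further that $\gamma_{\rm crit}<\infty$, and that either the latent means lie on a line, or $\frac32\beta_\gamma<\Lambda_\gamma+2\nu_\gamma^-/D_M$ at $\gamma=\gamma_{\rm crit}$. Then $\gamma_*=\gamma_{\rm crit}$, and $0$ is the only minimizer of $J_{\gamma_{\rm crit}}$ on $[0,1]$.*

For the dithered model, $\gamma_b\ge\gamma_{\rm crit}$ is the condition $b\le b_{\rm crit}$ of Wang et al. Appendix A.4 derives their Theorems 4.2 and 4.3 from ours.

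For rotated GPTQ, the function (3) increases strictly from $0$ to $\infty$. When $0<\gamma_*<\infty$, the preference therefore reverses as the distortion $\delta_b$ crosses the unique solution of $\gamma(\delta)=\gamma_*$.

The reversal depends on how the grid is normalized.

**Proposition 4.1 (No Threshold with Least-Squares Scaling).** *Let $G=I$. Multiply the levels of an admissible quantizer by the constant that minimizes its distortion, and call the new distortion $\delta$. Then $\delta<1$, and rotated GPTQ satisfies exactly*

$$
\mathcal E_b(w)=(1-\delta)\mathcal P_0(w)+\tfrac\delta2\|\mu_T\|^2 .
$$

*In particular, kernels are ranked in the same way at every precision.*

### 4.4 Optimization over all kernels

On LNWA, the optimum stays at LAWA for every precision below the threshold. On the full simplex it moves past LAWA.

**Theorem 4.4 (Threshold over All Kernels).** *Under Assumption 3.1, suppose that $v_j=v$ for all $j$ and $\bar\mu^\top v>0$. Then $J_{\gamma_b}$ has a unique minimizer $w^*$ on $\mathcal W_M$, and*

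$$
\operatorname{sign}\big(m(w^*)-m_0\big)=\operatorname{sign}(\gamma_b-\gamma_{\rm crit}),\qquad
\gamma_{\rm crit}=\frac{m_0\,v^\top Gv}{2\bar\mu^\top v}.
$$

*Every minimizer of $\mathcal E_b$ on $\mathcal W_M$ lies within distance $\sqrt{2\eta/\lambda_{\min}(\Gamma_{\gamma_b})}$ of $w^*$.*

*For white noise, $w^*$ is an LNWA kernel if $\gamma_b\le\gamma_{\rm crit}$. Otherwise it is the time reversal of an LNWA kernel, and both $m$ and $R$ are strictly larger than at LAWA.*

Thus, under this error criterion, low precision rewards the smaller norm of older checkpoints, even at the cost of additional noise.

## 5 Worked Example

Take one channel, $M=10$, and any $G$ with $\operatorname{Tr}G=n$ and bounded condition number. Choose a unit vector $v$ with $v^\top Gv=1$. Let $\mu_{T-d}=(50-d)v$, and let the noise be uncorrelated in time with covariance $110I/n$.

With $y=m_0x$, on the first segment we have

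$$
J_\gamma(x)-J_\gamma(0)=\big(91\gamma-\tfrac92\big)y+\tfrac73\big(\tfrac12+\gamma\big)y^2 .
$$

Hence $\gamma_*=9/182$. WMA corresponds to $y=3/2$, so rotated GPTQ satisfies

$$
\mathcal E_b(\mathrm{WMA})-\mathcal E_b(\mathrm{LAWA})=\tfrac{567}{4}\Big(\gamma(\delta_b)-\tfrac{11}{378}\Big)+O(n^{-\alpha}).
$$

The two kernels exchange rank as the distortion grows, by a margin that does not vanish with the width.

## 6 Conclusion

The precision threshold for weight averaging persists on finite windows and under stationary correlated noise. After a random rotation, it also governs deterministic GPTQ with group scales and clipping, provided the grid has unit gain. In the wide limit, the grid enters only through its distortion, and equation (3) converts that distortion into a penalty on the norm of the averaged model.

# Appendix

## A Theoretical Proofs

### A.1 Setup

We use the standard concentration inequality on spheres and rotation groups (Meckes, 2019, Chapter 5). Let $r\ge3$, and let $F$ be 1-Lipschitz on $S^{r-1}$, or on $SO(r)$ with the Frobenius metric. Under the invariant probability measure,

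$$
\mathbb P(|F-\mathbb EF|>a)\le C_0e^{-c_0ra^2}, \tag{6}
$$

where $C_0,c_0>0$ are absolute constants.

**Lemma A.1 (Admissible Quantizers).** *Let $b\ge1$ and $g\ge3$. Round to the nearest of $2^b$ equally spaced levels.*

*(a) If the extreme levels are $\pm c\|t\|/\sqrt g$, the quantizer is admissible for some $c>0$.*

*(b) Suppose the extreme levels are $\pm c\|t\|_\infty$ with $0<c\le1$, or $\min_it_i$ and $\max_it_i$. Then a positive constant multiple of the quantizer is admissible.*

*Proof.* Homogeneity and (Q1) are immediate. For $g\ge3$ and any nonzero linear form $\ell$, the variable $\ell(\xi)/\|\xi\|$ has a bounded density.

In (a), the decision thresholds are fixed multiples of $\|t\|$. In (b), the difference between a coordinate and a threshold equals one of finitely many nonzero linear forms. These are $t_i-\lambda t_k$ with $|\lambda|<1$, or $t_i-(1-\lambda)t_k-\lambda t_l$ with $0<\lambda<1$ and $k\ne l$. A union bound gives (Q2) in both cases. A non-extreme coordinate is almost surely not a level, so the distortion is positive.

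In (a), the gain $\mathbb E\xi^\top\varphi(\xi)/g$ is continuous in $c$ by dominated convergence, and it tends to zero as $c\to0$. Each output has the sign of its input and modulus at least $c\|t\|/(\sqrt g(2^b-1))$. The gain therefore tends to infinity with $c$, and it equals one for some $c$.

In (b), it suffices to show that the gain is positive, since we can then divide the levels by it. For absmax this follows from sign preservation. For min–max, write $\xi=\xi^\circ+\bar\xi\mathbf 1$, where the coordinate mean $\bar\xi$ is independent of $\xi^\circ$. Translation equivariance gives $\mathbb E\xi^\top\varphi(\xi)=\mathbb E(\xi^\circ)^\top\varphi(\xi^\circ)+1$. The first term is nonnegative, because rounding is monotone and $\sum_i\xi_i^\circ=0$. ∎

### A.2 The error of rotated GPTQ

Scaling $G$ does not change the algorithm, and both sides of (4) scale linearly. We therefore assume $I\preceq G\preceq\kappa I$, and write $\delta=\delta_b$. Constants depend only on $\kappa$, $\alpha$ and the group quantizer.

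For $0\le k<n/g$, we use the following notation.

- $\mathcal F_k$ is generated by the first $kg$ columns of $V$. Their orthogonal complement is $\mathcal V_k$, of dimension $r_k=n-kg$.
- $U_k$ holds the next $g$ columns. Given $\mathcal F_k$, it is a uniform orthonormal frame in $\mathcal V_k$.
- $A_k$ is the inverse of the compression of $G$ to $\mathcal V_k$, extended by zero, and $B_k=U_k^\top A_kU_k$.
- $\theta^{(k)}$ is $V\tilde\theta$ after $k$ groups, and $z_k$ is its orthogonal projection onto $\mathcal V_k$. The increment is $\Delta_k=\theta^{(k+1)}-\theta^{(k)}$.

Finally, put

$$
s_k^2=\|z_k\|^2/r_k,\qquad h_k=\operatorname{Tr}(A_k)/r_k,\qquad X_k=s_k^2h_k^\delta .
$$

Both $h_k$ and the eigenvalues of $B_k$ lie in $[1/\kappa,1]$. We will show that $X_k$ is nearly conserved.

**Lemma A.2 (Group Form of GPTQ).** *Let $t_k=U_k^\top z_k$, and let $t_k+f_k$ be the values stored for this group. Then $f_k$ is a function of $(t_k,B_k)$, and*

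$$
\Delta_k=A_kU_kB_k^{-1}f_k,\qquad A_{k+1}=A_k-A_kU_kB_k^{-1}U_k^\top A_k. \tag{7}
$$

*In particular, $\theta^{(k)}$ is $\mathcal F_k$-measurable. The increments are mutually $G$-orthogonal, and $\|\Delta_k\|_G^2=f_k^\top B_k^{-1}f_k$.*

*Proof.* The updates of $H$ take successive Schur complements. By block inversion, $H=V^\top A_kV$ after $k$ groups, and the second identity in (7) follows. The updates of a group's own coordinates involve only its diagonal block $B_k$ and its initial values $t_k$.

Every update made during the group lies in the span of that group's columns of $V^\top A_kV$. Hence $\Delta_k=A_kU_kc$ for some $c\in\mathbb R^g$. A rounded coordinate never changes again, so $U_k^\top\Delta_k=f_k$ and $c=B_k^{-1}f_k$. Measurability follows by induction.

For $\omega\in\mathcal V_k$ we have $A_kG\omega=\omega$. Thus $A_kGA_k=A_k$, which gives the norm formula. For $\omega\in\mathcal V_{k+1}$ it also gives $\omega^\top G\Delta_k=\omega^\top U_kB_k^{-1}f_k=0$. All later increments lie in $\mathcal V_{k+1}$. ∎

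**Lemma A.3 (Concentration of the Pivots).** $\|h_k-1/\pi_{r_k}\|_{L^2}\le Cn^{-1/2}$.

*Proof.* Let $W$ hold the last $r=r_k$ columns of $V$, and put $Y=W^\top GW$. Then $h_k=\operatorname{Tr}(Y^{-1})/r$. By invariance we may take $G$ diagonal.

The squared $r\times r$ minors of $W$ sum to one and have equal means. The Cauchy–Binet formula therefore gives $\mathbb E\det Y=\bar e_r$. By Cramer's rule, $h_k\det Y$ is the average of the principal minors of $Y$ of order $r-1$, so its mean is $\bar e_{r-1}$. Consequently,

$$
1/\pi_r=\mathbb E[h_k\det Y]\,/\,\mathbb E\det Y .
$$

The map $V\mapsto Y$ is $2\kappa$-Lipschitz, and $Y\succeq I$. Thus $h_k$ is $2\kappa r^{-1/2}$-Lipschitz and $\log\det Y$ is $2\kappa r^{1/2}$-Lipschitz. Neither changes when a column of $V$ changes sign, so (6) on $SO(n)$ applies. With Jensen's inequality, it yields

$$
\operatorname{Var}h_k\le C/(rn),\qquad \mathbb E(\det Y)^2\le Ce^{2\mathbb E\log\det Y}\le C(\mathbb E\det Y)^2 .
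$$

Cauchy–Schwarz now gives $|1/\pi_r-\mathbb Eh_k|\le C(\operatorname{Var}h_k)^{1/2}$, which proves the claim. ∎

**Lemma A.4 (One Group).** *Write $r=r_k$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. For every $\mathcal F_k$-measurable vector $\omega$,*

$$
|\mathbb E_k\,\omega^\top\Delta_k|\le Cs_k\|\omega\|r^{-1/2-\alpha},\qquad \mathbb E_k(\omega^\top\Delta_k)^2\le Cs_k^2\|\omega\|^2/r. \tag{8}
$$

*Moreover,*

$$
\big|\mathbb E_k\|\Delta_k\|_G^2-g\delta s_k^2/h_k\big|\le Cs_k^2r^{-\alpha},\qquad \mathbb E_k\|\Delta_k\|_G^4\le Cs_k^4. \tag{9}
$$

*If $r\ge2g$, then*

$$
|\mathbb E_kX_{k+1}-X_k|\le CX_kr^{-1-\alpha},\qquad \mathbb E_k(X_{k+1}-X_k)^2\le CX_k^2r^{-2}. \tag{10}
$$

*Proof.* Condition on $\mathcal F_k$ and drop the index $k$. If $z=0$, then $\Delta=0$ by (Q1), and the claims are trivial. Otherwise, homogeneity lets us assume $s=1$, that is, $\|z\|^2=r$.

Write $Z=O_*(a)$ if the $L^p$ norm of $\|Z\|$ is at most $C_pa$ for every finite $p$. By Hölder's inequality, such bounds multiply.

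*Step 1: the group block is nearly scalar.* Define $\chi$ by $1+\chi=\operatorname{Tr}(A^2)/(rh^2)$, so that $0\le\chi\le\kappa$. Each column of $U$, and each normalized sum or difference of two columns, is uniform on the unit sphere of $\mathcal V_k$. By (6) and polarization,

$$
U^\top\omega=O_*(\|\omega\|r^{-1/2}),\qquad B=hI+O_*(r^{-1/2}),\qquad U^\top A^2U=h^2(1+\chi)I+O_*(r^{-1/2}). \tag{11}
$$

It follows that $t=O_*(1)$ and $B^{-1}=h^{-1}I+O_*(r^{-1/2})$.

*Step 2: feedback within the group rarely changes a decision.* Let $f^0=\varphi(t)-t$ be the error without this feedback. By (Q1), both $\|f\|$ and $\|f^0\|$ are at most $C\|t\|$.

Put $\rho=\|B-hI\|\le1$. Every Schur complement of $B$ has its spectrum in $[\lambda_{\min}(B),\lambda_{\max}(B)]$. Its diagonal entries are therefore at least $1/\kappa$, and its off-diagonal entries have modulus at most $\rho$. If $\tilde t_i$ is the $i$th value presented for rounding, then

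$$
|\tilde t_i-t_i|\le\kappa\rho\sum_{j<i}\big(L\|t\|+|\tilde t_j|\big).
$$

Induction on $i\le g$ gives $|\tilde t_i-t_i|\le C\rho\|t\|$.

The direction of $t$ is uniform, and the event in (Q2) depends only on the direction. Hence $\mathbb P(f\ne f^0)\le\mathbb P(\rho>a)+Ca$ for every $a>0$. Take $a=r^{-\alpha'}$ with $\alpha<\alpha'<1/2$. By (11) and Markov's inequality with a high moment, $\mathbb P(f\ne f^0)\le Cr^{-\alpha'}$. Hölder's inequality then gives

$$
\mathbb E\big[|Z|\,\mathbf 1_{\{f\ne f^0\}}\big]\le Cr^{-\alpha}\qquad\text{whenever }Z=O_*(1). \tag{12}
$$

*Step 3: exact moments of $f^0$.* Both $t$ and $\xi$ are spherically symmetric with mean squared norm $g$. By homogeneity and (Q3),

$$
\mathbb E\,t^\top f^0=0,\qquad \mathbb E\|f^0\|^2=g\delta .
$$

An orthogonal map of $\mathcal V_k$ that fixes $z$ preserves the law of $U$ and leaves $t$ unchanged. So $\mathbb E\,Uf^0$ is a multiple of $z$. Its inner product with $z$ is $\mathbb E\,t^\top f^0=0$. Therefore $\mathbb E\,Uf^0=0$.

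*Step 4: proof of (8) and (9).* By (7) and (11),

$$
\omega^\top\Delta=(U^\top A\omega)^\top B^{-1}f=O_*(\|\omega\|r^{-1/2}).
$$

Replace $B^{-1}$ by $h^{-1}I$ and $f$ by $f^0$. By (11) and (12), this changes the mean by $O(\|\omega\|r^{-1/2-\alpha})$. The new mean is $h^{-1}(A\omega)^\top\mathbb E\,Uf^0=0$, which proves (8). The same replacements in $f^\top B^{-1}f=O_*(1)$ prove (9).

*Step 5: proof of (10).* The vector $z+\Delta$ lies in $\mathcal V_k$. Its coordinates along $U$ are $t+f$, and its remaining component is $z_{k+1}$. Therefore

$$
s_{k+1}^2=1+\frac{Z}{r-g},\qquad Z:=g+2z^\top\Delta+\|\Delta\|^2-\|t+f\|^2=O_*(1).
$$

By (8), $\mathbb E\,z^\top\Delta=O(r^{-\alpha})$. Since $\|\Delta\|^2=f^\top B^{-1}U^\top A^2UB^{-1}f$, Steps 1–3 give

$$
\mathbb E\|\Delta\|^2=g\delta(1+\chi)+O(r^{-\alpha}),\qquad \mathbb E\|t+f\|^2=g(1+\delta)+O(r^{-\alpha}).
$$

Thus $\mathbb EZ=g\delta\chi+O(r^{-\alpha})$.

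Taking traces in (7) and using (11) gives

$$
\frac{h_{k+1}}{h}=1-\frac{g\chi}{r-g}+O_*(r^{-3/2}).
$$

This ratio always lies in $[1/\kappa,\kappa]$, so Taylor's formula applies to its $\delta$th power with a uniform remainder. Multiplying by $s_{k+1}^2$ yields

$$
\frac{X_{k+1}}{X_k}=1+\frac{Z-g\delta\chi}{r-g}+O_*(r^{-3/2}),
$$

and both bounds in (10) follow. ∎

**Proof of Theorem 4.1.** By (10), $\mathbb EX_{k+1}^2\le(1+Cr_k^{-1-\alpha})\mathbb EX_k^2$. The product of these factors is bounded independently of $n$. Hence $\|X_k\|_{L^2}\le CX_0$ and $\|s_k^2\|_{L^2}\le Cs_0^2$.

Split each increment of $X$ into its conditional mean and a martingale difference. By (10) and the orthogonality of martingale differences,

$$
\|X_k-X_0\|_{L^2}\le CX_0\Big[\sum_{j<k}r_j^{-1-\alpha}+\Big(\sum_{j<k}r_j^{-2}\Big)^{1/2}\Big]\le CX_0r_k^{-\alpha}.
$$

We have $X_0=s_0^2\pi_n^{-\delta}$ and $s_k^2/h_k=X_kh_k^{-1-\delta}$. Lemma A.3 therefore gives

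$$
\big\|s_k^2/h_k-s_0^2\,\pi_n^{-\delta}\pi_{r_k}^{1+\delta}\big\|_{L^2}\le Cs_0^2r_k^{-\alpha}.
$$

By Lemma A.2, $\|Q_b(\theta)-\theta\|_G^2=\sum_k\|\Delta_k\|_G^2$. By (9), the martingale part of this sum has $L^2$ norm at most $Cs_0^2\sqrt n$. Summing the conditional means gives

$$
\Big\|\,\|Q_b(\theta)-\theta\|_G^2-g\delta s_0^2\pi_n^{-\delta}\sum_k\pi_{r_k}^{1+\delta}\Big\|_{L^2}\le Cs_0^2n^{1-\alpha}.
$$

The sequence $\pi_r$ is monotone and bounded, so $g\sum_k\pi_{r_k}^{1+\delta}=\sum_r\pi_r^{1+\delta}+O(1)$. Since $s_0^2=\|\theta\|^2/n$, the squared error equals $2\gamma_b\|\theta\|^2$ up to $Cn^{-\alpha}\|\theta\|^2$ in $L^2$.

For the cross term, take $\omega=G(\theta-\mu)$. The same splitting and (8) give

$$
\Big\|\sum_k\omega^\top\Delta_k\Big\|_{L^2}\le Cs_0\|\omega\|\Big[\sum_kr_k^{-1/2-\alpha}+\Big(\sum_kr_k^{-1}\Big)^{1/2}\Big]\le Cn^{-\alpha}\|\theta\|\,\|\theta-\mu\|_G .
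$$

Expanding $\|Q_b(\theta)-\mu\|_G^2$ and using $\gamma_b\ge\delta/2$ proves (4). For the final assertion, condition on the checkpoints, sum over channels and take expectations. ∎

**Proof of Proposition 4.1.** After least-squares scaling, $\mathbb E\|\varphi(\xi)\|^2=\mathbb E\xi^\top\varphi(\xi)>0$. Both sides therefore equal $g(1-\delta)$.

For $G=I$ there is no feedback, so $Q_b(\theta)=\sum_kU_k\varphi(U_k^\top\theta)$. Each $U_k^\top\theta$ is spherically symmetric with mean squared norm $g\|\theta\|^2/n$. The argument of Step 3 gives $\mathbb E\|Q_b(\theta)\|^2=(1-\delta)\|\theta\|^2$ and $\mathbb EQ_b(\theta)=(1-\delta)\theta$. Expanding $\|Q_b(\theta)-\mu_T\|^2$ proves the formula. ∎

### A.3 Tolerance and degradation

In this subsection, functions are parameterized by $y=m_0x$, and the interior knots are $y_j=(M+2j-1)/6$ for $1\le j\le M-2$. Write $J_\gamma=\mathcal S+\mathcal N$, where

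$$
\mathcal S(y)=\tfrac12\|\mu(y)-\mu_T\|_G^2+\gamma\|\mu(y)\|^2,\qquad \mathcal N(y)=w(y)^\top\Gamma_\gamma w(y).
$$

By (2), $R=1/q+\zeta^2/D_q$ on the segment with $q$ active checkpoints, where $\zeta=y-(M-q)/2$. At the knot between $q+1$ and $q$, both one-sided derivatives of $R$ equal $4/(q(q+1))$. Also $R'(0)=0$, and $R''=2/D_q$ is nondecreasing in $y$. Thus $R'$ is convex, and

$$
R'(y)\ge2y/D_M,\qquad R(y)-R(0)\le yR'(y)/2. \tag{13}
$$

**Lemma A.5 (Stationary Noise along LNWA).** *For every symmetric Toeplitz matrix $\Gamma$, on the segment with $q$ active checkpoints,*

$$
(w^\top\Gamma w)'=\frac{c_q^\top\Gamma c_q}{D_q}\,R'.
$$

*Under Assumptions 3.1 and 3.2, $\mathrm d\mathcal Q/\mathrm dx\ge2c_{\mathcal Q}x$ away from the knots. Hence $\mathcal Q(x)-\mathcal Q(x')\ge c_{\mathcal Q}(x^2-x'^2)$ for $x\ge x'$.*

*Proof.* Reversing the indices $0,\dots,q-1$ preserves the leading block of $\Gamma$ and the vector $\mathbf 1_q$, and it negates $c_q$. So $\mathbf 1_q^\top\Gamma c_q=0$. By (2), $w^\top\Gamma w$ is a constant plus $\zeta^2c_q^\top\Gamma c_q/D_q^2$, which gives the identity.

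The vector $\mu(y)$ is a convex combination of the latent means, and $\mu'(y)=a_q$ is a convex combination of the $v_j$. Assumption 3.2 therefore gives $\mu^\top\mu'\ge0$. Now apply the identity and (13) to $\mathcal Q=\|\mu\|^2+w^\top\Gamma^Iw$. ∎

The next lemma is a one-sided form of the chord estimate of Wang et al.

**Lemma A.6 (Chord Slope of the Drift Term).** *Away from the knots,*

$$
\frac{\mathrm d}{\mathrm dy}\,\frac{\mathcal S(y)-\mathcal S(0)}{y}\ge\tfrac12\big(\Lambda_\gamma-\tfrac32\beta_\gamma\big).
$$

*Proof.* The coefficients $j(q-j)/(2D_q)$ form a probability distribution with mean $q/2$. These distributions increase stochastically with $q$, because $(q+1-j)/(q-j)$ increases in $j$. Summation by parts therefore writes $a_q-a_{q+1}$ as a nonnegative combination of the vectors $v_j-v_{j+1}$, with total weight $1/2$.

The jump of $\mathcal S'$ at a knot is $(G(\mu-\mu_T)+2\gamma\mu)^\top(a_q-a_{q+1})$. Since $\mu$ is a convex combination of the latent means, this jump is at least $-\beta_\gamma/2$. Between knots, $\mathcal S''\ge\Lambda_\gamma$. Integration by parts gives

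$$
y\mathcal S'(y)-\mathcal S(y)+\mathcal S(0)\ge\tfrac12\Lambda_\gamma y^2-\tfrac12\beta_\gamma\sum_{y_j<y}y_j .
$$

Finally, $\sum_{i\le j}y_i=j(M+j)/6\le\frac32y_j^2$. This inequality is equivalent to $4j\le(M-1)^2$, which holds for $j\le M-2$. Dividing by $y^2$ proves the lemma. ∎

**Proof of Theorem 4.2.** Lemma A.5 and (13) give

$$
y\mathcal N'(y)-\mathcal N(y)+\mathcal N(0)\ge\big(\nu_\gamma^--\tfrac12\nu_\gamma^+\big)yR'(y)\ge(2\nu_\gamma^--\nu_\gamma^+)\,y^2/D_M .
$$

Return to the variable $x$ and set $F(x)=(J_{\gamma_b}(x)-J_{\gamma_b}(0))/x$, with $F(0)=J_{\gamma_b}'(0^+)$. The last display and Lemma A.6 show that $F'\ge k_b/2$ away from the knots. The function $F$ is continuous, affine on $[0,\hat x_1]$ and piecewise smooth elsewhere. Hence it is Lipschitz, with a constant that we call $K_b/2$.

Set $\tau_b=0$ if $F(0)\ge0$, and $\tau_b=1$ if $F(1)\le0$. Otherwise let $\tau_b$ be the unique zero of $F$. Integrate the bounds on $F'$ from $\tau_b$ to $x$ and multiply by $x$. This proves (i) and (ii) for $J_{\gamma_b}$ with no error term. Passing to $\mathcal E_b$ costs at most $2\eta$.

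The formula for $\tau_b$ follows from $F(x)=J_{\gamma_b}'(0^+)+\frac12J_{\gamma_b}''(0^+)x$ on $[0,\hat x_1]$. ∎

### A.4 Dependence on precision

**Proof of Theorem 4.3.** (i) By the definition of $\gamma_*$,

$$
J_{\gamma_b}(x)-J_{\gamma_b}(0)\ge(\gamma_b-\gamma_*)\big(\mathcal Q(x)-\mathcal Q(0)\big).
$$

Apply Lemma A.5 and the definition of $\eta$, and then use $\mathcal E_b(x_b)\le\mathcal E_b(0)$.

(ii) If $\gamma_b<\gamma_*$, some $x$ has $J_{\gamma_b}(x)<J_{\gamma_b}(0)$, so $\Omega_b>0$. Comparing $x_b$ with a minimizer of $J_{\gamma_b}$ gives the first bound. It also gives $J_{\gamma_b}(0)-J_{\gamma_b}(x_b)\ge\Omega_b-2\eta$, which implies the second.

(iii) We use the standard increasing-differences argument (Topkis, 1978). Optimality gives

$$
J_{\gamma_b}(x_b)\le J_{\gamma_b}(x_{b'})+2\eta,\qquad J_{\gamma_{b'}}(x_{b'})\le J_{\gamma_{b'}}(x_b)+2\eta .
$$

Adding these yields $(\gamma_b-\gamma_{b'})(\mathcal Q(x_b)-\mathcal Q(x_{b'}))\le4\eta$. Lemma A.5 gives the bound when $x_b\ge x_{b'}$, and otherwise it is trivial.

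Suppose that $\eta=0$ and that $x_b=x_{b'}$ is not a knot. The endpoints are knots, so this point is interior, and both derivatives vanish there. Subtracting them gives $\mathcal Q'(x_b)=0$, which contradicts Lemma A.5.

(iv) The noise terms have zero slope at $x=0$. The quotient that defines $\gamma_*$ therefore tends to $\gamma_{\rm crit}$ as $x\downarrow0$, so $\gamma_*\ge\gamma_{\rm crit}$.

Now take $\gamma=\gamma_{\rm crit}<\infty$, so that $\mathcal S'(0^+)=0$. Lemma A.5 and (13) give $\mathcal N(y)-\mathcal N(0)\ge\nu_\gamma^-y^2/D_M$.

If the means lie on a line, then $u\ne0$ spans its direction. The drift term is convex along that line and stationary at $\bar\mu$, so $\mathcal S(y)\ge\mathcal S(0)$. In the other case, Lemma A.6 gives $\mathcal S(y)-\mathcal S(0)\ge\frac12(\Lambda_\gamma-\frac32\beta_\gamma)y^2$.

In both cases $J_\gamma(x)>J_\gamma(0)$ for all $x>0$. Hence $\gamma_*\le\gamma_{\rm crit}$. ∎

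**Recovery of the earlier theorems.** In the setting of Wang et al., $\eta=0$ and $\nu_\gamma^\pm=\sigma^2(\frac12\operatorname{Tr}G+\gamma P)$. Here $\sigma$ is their noise level and $P$ is the number of parameters. The quantities $M$, $P$, $G$ and $\sigma$ are fixed, and the means are bounded. They also assume $\|v_j\|=O(T^{-1})$ and $\|v_{j+1}-v_j\|=O(T^{-2})$.

It follows that $\beta_\gamma=O(T^{-2})\,\nu_\gamma^-$ uniformly in $\gamma$. For large $T$, the hypotheses of Theorem 4.2 and the bending condition in Theorem 4.3(iv) therefore hold for every $\gamma$. The quotient formula for $\tau_b$ is $O(1/T)$, and it is the expression from which they obtain their explicit upper bound. This gives their Theorem 4.2.

For their Theorem 4.3, they also assume $\|v_1\|\ge c/T$ for a constant $c>0$. Then $v_j=v_1+o(\|v_1\|)$, so $u^\top G(\mu_T-\bar\mu)>0$. Since $x_b\le\tau_b<\hat x_1$, a positive minimizer is never a knot. Our Theorem 4.3 now gives their threshold, including the boundary case and strict monotonicity.

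### A.5 Optimization over all kernels

**Proof of Theorem 4.4.** Put $\gamma=\gamma_b$ and $y(w)=m_0-m(w)$. Under uniform drift, every kernel satisfies

$$
J_\gamma(w)=\mathcal S(y(w))+w^\top\Gamma_\gamma w,\qquad \mathcal S(y)=\tfrac12(m_0-y)^2v^\top Gv+\gamma\|\bar\mu+yv\|^2 .
$$

The function $\mathcal S$ is convex, and $\mathcal S'(0)=2\bar\mu^\top v\,(\gamma-\gamma_{\rm crit})$. Strong convexity of $J_\gamma$ gives a unique minimizer $w^*$ and

$$
J_\gamma(w)-J_\gamma(w^*)\ge\lambda_{\min}(\Gamma_\gamma)\|w-w^*\|^2 .
$$

At a minimizer of $\mathcal E_b$, the left side is at most $2\eta$. This proves the distance bound.

Let $w^\circ$ be the unique minimizer of $w^\top\Gamma_\gamma w$ on $\mathcal W_M$. Time reversal preserves this form, so $y(w^\circ)=0$. The kernel $w^\circ$ is not a vertex. Indeed, each off-diagonal entry of $\Gamma_\gamma$ is smaller than the common diagonal entry, so the form decreases along every edge that leaves a vertex.

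We can therefore move a small mass in either direction between two coordinates in the support of $w^\circ$. This changes $y$ to first order, with either sign, and it changes the noise form only to second order.

If $\mathcal S'(0)<0$, one such move strictly lowers $J_\gamma$. Every kernel with $y(w)\le0$ has $J_\gamma(w)\ge J_\gamma(w^\circ)$, by convexity of $\mathcal S$. Hence $y(w^*)>0$. The case $\mathcal S'(0)>0$ is symmetric. If $\mathcal S'(0)=0$, then $w^\circ$ minimizes both terms, so $w^*=w^\circ$.

For white noise, $w^*$ minimizes $R$ among the kernels with its own mean age. It is thus an LNWA kernel if $m(w^*)\le m_0$, and the reversal of one otherwise. In the second case it differs from LAWA, which is the unique minimizer of $R$. ∎

## B Key Assumptions and Limitation

### B.1 Role of the assumptions

**The closed form needs a condition.** Take $M=4$, $G=I$ and orthonormal vectors $e_1,e_2$. Set $v_1=e_1$, $v_2=0$, $v_3=se_2$ and $\mu_{T-3}=(4/s)e_2$, so that Assumption 3.2 holds. Let $s$ and the level of white noise tend to zero.

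Then $\mathcal P_0\to\frac12(1-w_0)^2$, and up to an additive constant $\mathcal Q\to8(1-w_3)+w_0^2$. Hence $\gamma_{\rm crit}\to3/34$, while the quotient defining $\gamma_*$ tends to $9/94>3/34$ at $x=1$. The inequality in Theorem 4.3(iv) can therefore be strict.

**Some randomization is needed.** Without a rotation, take $G=I$ and let $\theta$ repeat one group $t$. The relative squared error is then $\|\varphi(t)-t\|^2/\|t\|^2$ at every width. It depends on the direction of $t$ in general, so no law of the form (4) holds for all weights.

**Several layers.** For rotated GPTQ, Theorem 4.1 applies to each layer separately. A kernel shared across layers has the approximate objective $\mathcal P_0+\sum_\ell\gamma^{(\ell)}(\delta)\mathcal Q^{(\ell)}$. If every layer satisfies Assumptions 3.1 and 3.2, increasing $\delta$ adds a strictly increasing function of $x$. The argument for Theorem 4.3(iii) then still orders the minimizers of this objective.

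### B.2 Limitation

The results for deterministic GPTQ are asymptotic in the width. They resolve only differences larger than $\eta$, and we make no claim that the constant in (4) is small at practical widths. They do not cover Hadamard rotations, activation ordering, damping that differs from the evaluation metric, or unbounded condition numbers. Grids without unit gain are treated only in Proposition 4.1, and Theorem 4.4 assumes uniform drift. All statements concern reconstruction error rather than perplexity, and we report no experiments.
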